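# Step-size acceleration under multiplicative noise: the exact exponent via potential functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plain stochastic gradient descent on smooth convex functions, in unrestricted dimension. The oracle is unbiased and satisfies the strong growth condition with constant $\rho>1$. The step-sizes are nonnegative, deterministic, and may depend on the horizon $N$. For every $\rho$, the best worst-case expected error is $N^{-\alpha(\rho)+o(1)}$, where $\alpha(\rho)$ is the growth exponent of an explicit problem in scalar variables. The upper bound comes from a potential inequality for arbitrary schedules, and the matching lower bound from a branching worst-case function. We have no closed form for $\alpha$, but we prove that $\alpha(\rho)=\log_2(1+\sqrt2)-\Theta(\sqrt{\rho-1})$ as $\rho\downarrow1$. Thus the silver exponent of gradient descent is stable under noise, although the silver schedule itself diverges exponentially, in the worst case, for every $\rho>1$.

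## 1. Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$ and the method
$$x_t=x_{t-1}-\eta_tG_t,\qquad t=1,\dots,N,\tag{SGD}$$
where $G_t$ is a random estimate of $f'(x_{t-1})$.

Taylor and Bach (2019) proposed to select the parameters of stochastic methods together with a potential function that certifies them. Their tightness guarantee concerns a chosen family of potentials. For (SGD) under the multiplicative part of their variance model, we identify a family of certificates that loses nothing in the exponent, even when steps may be arbitrarily long.

### 1.1 Preliminaries

The function $f$ is convex and $L$-smooth, with minimizer $x_\star$ and optimal value $f_\star$, and $\|x_0-x_\star\|\le R$. The oracle satisfies the *strong growth condition*
$$\mathbb E[G_t\mid\text{past}]=f'(x_{t-1}),\qquad \mathbb E[\|G_t\|^2\mid\text{past}]\le\rho\|f'(x_{t-1})\|^2.$$
A *schedule* is a deterministic vector $\eta\in[0,\infty)^N$, which may depend on $N$, $L$ and $\rho$. We study
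$$\mathcal E_N=\inf_\eta\sup\frac{\mathbb Ef(x_N)-f_\star}{LR^2},\qquad \mathcal G_N=\inf_\eta\sup\frac{\mathbb E\|f'(x_N)\|^2}{L^2R^2},$$
where the suprema range over dimensions, functions, starting points and oracles.

Throughout, $\gamma=\sqrt{\rho-1}>0$, $\omega=\sqrt2-1$ and $p=1/\log_2(1+\sqrt2)$, so that $\omega^p=\frac12$. Constants $c,C>0$ may change from line to line and never depend on the horizon.

### 1.2 Contributions

For nonnegative numbers $u_0,\dots,u_{n-1}$ and $z_1,\dots,z_n$, put $h_k=u_kz_k$ and
$$H(i,j)=(j-i)+\sum_{i<k<j}h_k,\qquad W(i,j)=z_j^2+\gamma^2\sum_{i<k\le j}z_k^2.$$
Call $(u,z)$ *$\kappa$-feasible* if
$$u_i\sqrt{W(i,j)}\le\kappa H(i,j)\qquad\text{for all }0\le i<j\le n.\tag{1}$$
Let $M_n^\kappa$ be the supremum of $u_0z_n$ over these sequences. We omit $\kappa$ when it equals $1$.

One should think of the $h_k$ as long steps, separated by unit stretches of short steps. The number $u_i^{-2}$ is the price of a unit of squared displacement created at step $i$.

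**Theorem 1.** *For every $\rho>1$, the limit $\alpha(\rho)=\lim_n\log M_n/\log n$ exists, and*
$$\mathcal E_N=N^{-\alpha(\rho)+o(1)},\qquad\mathcal G_N=N^{-2\alpha(\rho)+o(1)}.$$
*The lower bounds hold for oracles $G(x;i)$ with $i$ uniform on two values.*

**Theorem 2.** *For every $\rho>1$, we have $1<\alpha(\rho)<\log_2(1+\sqrt2)$. There are absolute constants $c,C>0$ such that, for all $\rho$ close enough to $1$,*
$$c\sqrt{\rho-1}\ \le\ \log_2(1+\sqrt2)-\alpha(\rho)\ \le\ C\sqrt{\rho-1}.$$

The loss is proportional to the relative standard deviation of the noise, although only its variance appears in (1). In particular, for fixed $\rho$, mini-batches of a fixed size $b$ reach an exponent $\log_2(1+\sqrt2)-O(b^{-1/2})$. This requires a new schedule.

**Proposition 3.** *For every $\rho>1$, the worst-case normalized error of the silver schedule is at least $e^{c(\rho)N}$ for all large $N=2^j-1$, even on quadratics.*

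### 1.3 Prior works

**Stochastic first-order methods.** Under strong growth, constant steps give the rate $O(1/N)$ and momentum gives $O(1/N^2)$ (Schmidt and Le Roux, 2013; Vaswani et al., 2019). For uniformly bounded variance, Grimmer and Shen (2026) and Condat and Richtárik (2026) give exact last-iterate bounds, attained by Huber functions with random signs.

The closest work is that of Bai and Zhou (2026), who find the optimal complexity over all nonnegative schedules under bounded variance. In their model the rate is eventually $N^{-1/2}$. In ours, noise creates gradient, which creates further noise, and this feedback changes the exponent.

**Long steps without noise.** The silver schedule attains $O(N^{-1/p})$ (Altschuler and Parrilo, 2023). Grimmer et al. (2024) and Zhang and Jiang (2024) developed rules for joining schedules. After lower bounds by Ma and Chen (2026) and Jung et al. (2026), the exponent was shown optimal by Ye and Liu (2026), and the rate by Jeong and Hong (2026). Randomized and adaptive steps can do better (arXiv:2612.42935, arXiv:2612.38130) and are outside our scope.

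**Borrowed techniques.** The two-block case of Proposition 4 is a form of the joining rules just cited. Comparing with an earlier iterate goes back at least to Shamir and Zhang (2013), and Bai and Zhou compare with the conditional mean of a later one.

Chains of components activated at selected steps come from the deterministic lower bounds. Lemma 13 is a version of the nearly lossless transfer of Ye and Liu, and Lemma 7 is analogous to a counting bound of Jeong and Hong. We prove all the versions that we use.

### 1.4 Organization

Section 2 presents the potential inequality. Section 3 reduces the design of schedules to (1), and Section 4 treats small noise. The longer proofs are in the appendix.

## 2. Potential functions for arbitrary schedules

Normalize $L=1$. Write $F(y)=\mathbb Ef(y)-f_\star$ and $e_t=\eta_t^2\mathbb E\|G_t\|^2$. To the run from $x_a$ to $x_b$ we attach its *time* $T=\sum_{a<t\le b}\eta_t$ and its *surplus*
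$$K=\sum_{a<t\le b}\big[2\eta_t\big(F(x_{t-1})-F(x_b)\big)-e_t\big].$$
For every square-integrable $y$ determined by the first $a$ steps, convexity and unbiasedness give
$$\mathbb E\|x_b-y\|^2+2T\big(F(x_b)-F(y)\big)+K\le\mathbb E\|x_a-y\|^2.\tag{2}$$
The surplus plays the role of the squared gradient term in the potential of Taylor and Bach for gradient descent.

Cut a schedule into blocks $0,\dots,m$ of times $A_k>0$. Blocks $k-1$ and $k$ are separated by a single step $d_k\ge0$, whose value of $e_t$ we denote by $\hat e_k$. Let $T(i,j)$ and $K(i,j)$ refer to the run from the start of block $i$ to the end of block $j-1$. Put $J(k,j)=K(k,j)-\hat e_k$.

Weights $\lambda_0,\dots,\lambda_m\ge0$ are *admissible* if
$$V(i,j):=\sum_{i\le k<j}\lambda_kA_k^2-\sum_{i<k<j}\lambda_kd_k^2\ \le\ \lambda_iT(i,j)^2\qquad(0\le i<j\le m+1).\tag{3}$$

**Proposition 4.** *For admissible weights, let $S=\lambda_0K(0,1)+\sum_{k=1}^m\lambda_kJ(k,k+1)$.*

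1. *If (3) is an equality for $(0,m+1)$, then $S\le\lambda_0K(0,m+1)$.*
2. *In all cases, $S\le\lambda_0R^2$.*

Smoothness is needed only to produce the smallest blocks.

**Lemma 5.** *For every $\delta>0$, there are $\bar A>0$ and an integer $\bar N$, depending only on $\delta$ and $\rho$, with the following property. A block of $\bar N$ equal steps and time $A\le\bar A$ satisfies $K\ge(1-\delta)A^2s$ and $\sum e_t\le2A^2s$, where $s$ is the expected squared gradient norm at its end.*

Both proofs are in Appendix A.

## 3. Design methodology for schedules

### 3.1 Properties of the scalar problem

We use the following observations freely.

- Replacing $(u,z)$ by $(tu,z/t)$ changes nothing.
- Restricting to a subinterval preserves feasibility. Hence $u_iz_j\le M^\kappa_{j-i}$, and we may assume that $u_0$ and $z_n$ are the largest entries of $u$ and $z$.
- Inserting an index with $u=z=0$ preserves feasibility. Hence $M_n^\kappa$ is nondecreasing. We may also give a gap between consecutive indices any length $\ell>0$ in $H$, at a *cost* of $\lceil\ell\rceil$ indices.
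- Requiring positive entries does not change $M_n^\kappa$, because shrinking $u$ makes all constraints strict.
- $W(i,j)=W(i,k)+W(k,j)-z_k^2$ for $i<k<j$. In particular, $\sqrt W$ is subadditive.

**Lemma 6.** *For $\delta\in(0,1)$, put $\kappa_\delta=(1+(4/3)^\delta)/2$. For all $\kappa>0$ and all $n$,*
$$M_n^{\kappa/\kappa_\delta}\ge\tfrac12(M_n^\kappa)^{1-\delta}\big(\kappa/\sqrt{\rho n}\big)^\delta.$$

**Lemma 7.** *Suppose that $M_n^\kappa=O(n^2)$. In a $\kappa$-feasible sequence of length $n$ with $u_0$ maximal, at most $Cn\log m/m$ indices satisfy $h_k\ge2M_m^\kappa$, for every $m\ge2$.*

**Lemma 8.** *The limit $\alpha(\rho)$ exists.*

These lemmas are proved in Appendix B. Lemma 8 uses the estimates of Section 4, which rely only on the observations above.

### 3.2 Schedules and feasible sequences are equivalent

**Proposition 9.** *For every $\kappa\in(0,1)$, there is $C$ such that $\mathcal E_N\le C/M_n^\kappa$ and $\mathcal G_N\le C/(M_n^\kappa)^2$ whenever $N\ge Cn$.*

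**Proposition 10.** *Let $\kappa>1$ and $a\in(1,2)$, and suppose that $M_n^\kappa=O(n^{a'})$ for some $a'<a$. Then $\mathcal E_N\ge cN^{-a}$ and $\mathcal G_N\ge cN^{-2a}$, even for two-valued oracles.*

The proofs are in Appendices C and D.

*Proof of Theorem 1.* By Lemma 8 and Section 4, $M_n=n^{\alpha+o(1)}$ with $1<\alpha<2$. Lemma 6 then gives
$$M_n^{1/\kappa_\delta}\ge n^{\alpha-O(\delta)-o(1)},\qquad M_n^{\kappa_\delta}\le n^{\alpha+O(\delta)+o(1)}.$$
Apply Propositions 9 and 10, and let $\delta\to0$. ∎

## 4. Application to small noise

Theorem 2 follows from two estimates, proved in Appendix E.

**Proposition 11.** *For every $\rho>1$, there is $q<1$ with $M_n=\Omega(n^{1/q})$. For small $\gamma$, one can take $q=p+C\gamma$ with $C$ absolute.*

**Proposition 12.** *There is an absolute $c>0$ such that $M_n\le(2n)^{1/q}$ for $q=p+c\min(\gamma,1)$.*

*Proof of Proposition 3.* Let $\varsigma=1+\sqrt2$. The silver schedules are $\pi_0=\emptyset$ and $\pi_{j+1}=(\pi_j,\,1+\varsigma^{j-1},\,\pi_j)$. The time of $\pi_j$ is $\varsigma^j-1$.

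Take a diagonal quadratic with one initial coordinate and one new coordinate per step. At each step, the oracle adds $\pm\gamma\|f'(x)\|$ in the new coordinate. The middle step of each copy of $\pi_{j+1}$ gets a coordinate of curvature $1/(2\varsigma^j)$.

This coordinate keeps at least half its size throughout the following copy of $\pi_j$. It therefore contributes at least $\theta s$ to $\|f'\|^2$ there, where $\theta=\gamma^2/(16\varsigma^2)$ and $s$ is the value of $\|f'\|^2$ at the middle step.

Define $\Gamma_0=1$ and $\Gamma_{j+1}=\Gamma_j(1+\theta\Gamma_j)$. By induction, if older coordinates contribute at least $b$ throughout a copy of $\pi_j$, then $\|f'\|^2\ge\Gamma_jb$ at its end. The sequence $\theta\Gamma_j$ eventually exceeds $2$, and is at least squared at each later stage.

For the whole schedule $\pi_j$, an initial coordinate of curvature $1/(2\varsigma^j)$ provides $b=R^2/(16\varsigma^{2j})$. Conclude with $f-f_\star\ge\|f'\|^2/2$. ∎

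## 5. Conclusion

Under strong growth, the exponent of the best deterministic nonnegative schedule is determined by the scalar inequalities (1). Three questions remain open: whether $\alpha(\rho)$ has a closed form, whether the factor $N^{o(1)}$ can be removed, and whether structured oracles allow a larger exponent. For example, our upper bounds apply to coordinate sampling, but our lower bound uses a different oracle. We have not optimized constants and make no claim about practical horizons.

## Appendix A. The potential inequality

### A.1 Proof of Proposition 4

Let $X_k$ be the iterate at the end of block $k-1$, and let $F_k=F(X_k)$. By definition,
$$K(i,j)=K(i,k)+J(k,j)+2\big(T(i,k)+d_k\big)(F_k-F_j).\tag{4}$$
For $y$ known at $X_k$, inequality (2) reads
$$\mathbb E\|X_j-y\|^2-\mathbb E\|X_k-y\|^2+J(k,j)+2d_k(F_k-F(y))+2T(k,j)(F_j-F(y))\le0.\tag{5}$$
Take first $y=X_k$, and then the conditional mean of $X_j$. With $D=\mathbb E\|X_j-X_k\|^2$, Jensen's inequality gives
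$$D+J(k,j)\le2T(k,j)(F_k-F_j),\qquad J(k,j)+2d_k(F_k-F_j)\le D.$$
Their sum is
$$J(k,j)\le\big(T(k,j)-d_k\big)(F_k-F_j).\tag{6}$$
By considering the sign of $F_k-F_j$, we also get $J(k,j)\le0$ whenever $d_k\ge T(k,j)$.

We prove part 1 and then part 2, each by induction on $m$. Part 1 uses only (4) and (5), so it applies to any sub-run. For $m=0$, part 1 is trivial and part 2 follows from (2) with $y=x_\star$. Both claims are linear in $\lambda$, so it suffices to treat extreme rays of the corresponding polyhedral cones.

Suppose that (3) is tight for a pair $(i,j)$ with $j\ge i+2$, other than $(0,m+1)$ in part 1. Apply part 1 to blocks $i,\dots,j-1$, and merge them into one block of weight $\lambda_i$. By tightness, the remaining quantities $V$ are unchanged, and induction concludes. From now on, assume that there is no such pair.

*Part 2.* The extreme ray has a single nonzero entry $\lambda_k$. If $k=0$, use $K(0,1)\le R^2$. Otherwise, (3) for $(k-1,k+1)$ gives $d_k\ge A_k$, so $J(k,k+1)\le0$.

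*Part 1, $m=1$.* The equality in (3) reads $(\lambda_1-\lambda_0)(A_1-d_1)=2\lambda_0(A_0+d_1)$, and it forces $\lambda_1\ge\lambda_0$. Multiply (6) by $\lambda_1-\lambda_0$ and use (4).

*Part 1, $m\ge2$.* The extreme ray has at most two nonzero entries. If $\lambda_k=0$ for some $k\ge1$, then
$$\lambda_0T(0,m+1)^2=V(0,k)+V(k,m+1)\le\lambda_0T(0,k)^2.$$
This forces $\lambda_0=0$ and makes both $(0,k)$ and $(k,m+1)$ tight, which was excluded. Hence $m=2$ and $\lambda_0=0$.

Put $a=d_1+A_1$ and $b=d_2+A_2$. The constraints give
$$\lambda_1(d_1^2-A_1^2)=\lambda_2(A_2^2-d_2^2)>0,\qquad d_1\le A_1+b.$$
Let $J_k=J(k,k+1)$, $\psi=F_1-F_2$, $\varphi=F_2-F_3$ and $t=\min(1,a/b)$. Let $y$ be the conditional mean of $X_3$ given the past at $X_1$. Write $D_{12},D_{13},D_{23}$ for the expected squared distances among $X_1,X_2,y$.

We sum five inequalities. The first four follow from (5) with comparator $X_1$ or $y$, and the last is Young's inequality.

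- Weight $1/t$: $\ D_{12}+J_1-2A_1\psi\le0$.
- Weight $1$: $\ D_{23}-D_{13}+J_1+2d_1\psi+2a\varphi\le0$.
- Weight $t$: $\ D_{13}-D_{12}+J_2-2b\psi-2A_2\varphi\le0$.
- Weight $t^2$: $\ -D_{23}+J_2+2d_2\varphi\le0$.
- Weight $1-t$: $\ D_{13}-(1+1/t)D_{12}-(1+t)D_{23}\le0$.

The distances cancel, leaving
$$(1+1/t)J_1+(t+t^2)J_2+2(d_1-tb-A_1/t)\psi+2(a-tA_2+t^2d_2)\varphi\le0.$$
The coefficient of $\psi$ is nonpositive, and that of $\varphi$ is nonnegative.

Write $J_1=-(d_1^2-A_1^2)P$ and $J_2=(A_2^2-d_2^2)Q$. By (6), $\psi\le aP$ and $\varphi\ge bQ$. Substitution yields $ab(1+t)(Q-P)\le0$, that is, $\lambda_1J_1+\lambda_2J_2\le0$. ∎

### A.2 Proof of Lemma 5

Let $\eta=A/\bar N$ and $s_t=\mathbb E\|f'(x_t)\|^2$. Smoothness gives $|\sqrt{s_{t+1}}-\sqrt{s_t}|\le\eta\sqrt{\rho s_t}$. Hence $s_t=(1+O(A))s$ throughout the block, with constants depending on $\rho$.

Smoothness also gives $F(x_t)-F(x_{t+1})\ge\eta(1-\rho\eta/2)s_t$, and we have $e_{t+1}\le\rho\eta^2s_t$. Summing,
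$$K\ge\big(1-\rho/\bar N-O(A)\big)A^2s,\qquad\sum e_t\le(1+O(A))\,\rho A^2s/\bar N.\qquad∎$$

## Appendix B. The scalar problem

### B.1 Proof of Lemma 6

Take a $\kappa$-feasible sequence with $z_n=1$ maximal. Since $W\le\rho n$, we may raise every $u_i$ to at least $\underline u=\kappa/\sqrt{\rho n}$. Put $u_i'=\frac12u_i^{1-\delta}\underline u^\delta$, and let $H'$ correspond to $(u',z)$. We check (1) at level $\kappa/\kappa_\delta$ by induction on $j-i$.

If $u_k\ge u_i$ for some $i<k<j$, split at $k$ and use subadditivity of $\sqrt W$. Otherwise, with $H=H(i,j)$,
$$\frac{u_i}{u_i'}H'(i,j)\ \ge\ 2(j-i)+\sum_{i<k<j}h_k(u_i/u_k)^\delta\ \ge\ H.$$
Let $I$ be the set of $k\in(i,j)$ with $u_k\ge\frac34u_i$. If $\sum_Ih_k\le H/2$, the middle expression is at least $\kappa_\delta H$, which suffices. If not, splitting at all points of $I$ gives
$$u_i\sqrt{W(i,j)}\le\tfrac43\kappa\Big(H-\sum_Ih_k\Big)\le\tfrac23\kappa H\le\kappa H/\kappa_\delta.\qquad∎$$

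### B.2 Proof of Lemma 7

Let $k_1<\dots<k_t$ be the indices in question. Put $k_0=0$ and $g_r=k_r-k_{r-1}$. Since $u_0\ge u_{k_t}$,
$$(2M^\kappa_m)^t\le\prod_ru_{k_{r-1}}z_{k_r}\le\prod_rM^\kappa_{g_r}\le(M_m^\kappa)^t\prod_{g_r>m}Cg_r^2.$$
Take logarithms and use $\sum g_r\le n$. ∎

### B.3 Proof of Lemma 8

Let $\alpha$ be the limit superior. By Propositions 11 and 12, $1<\alpha<2$. Fix a large $m$, and put $\mu=\max_{g\le m}M_g/g$ and $s=2m\mu$.

Take a feasible sequence of length $n$ with $u_0$ maximal. Lemma 7, applied at $2,4,8,\ldots\le m$, gives $\sum_k\min(h_k,s)\le C\mu n\log^2m$.

Keep the endpoints and the indices with $h_k>s$. Absorb the other $h_k$ into the gaps, and divide $z$ and all gap lengths by $s$. The new sequence is feasible, and its cost is at most
$$1+\frac1s\Big(n+\sum_k\min(h_k,s)\Big)\le1+\frac nQ,\qquad Q=\frac m{C\log^2m}.$$
Thus $M_n\le sM_{\lfloor1+n/Q\rfloor}$ for all $n$. Iterating gives $\alpha\le\log s/\log Q$, so $\mu\ge m^{\alpha-1-o(1)}$.

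Since $M_g/g\le g^{\alpha-1+o(1)}$ and $\alpha>1$, the maximum defining $\mu$ is attained at some $g=m^{1-o(1)}$. Hence $M_m\ge M_g\ge m^{\alpha-o(1)}$. ∎

## Appendix C. From feasible sequences to schedules

We prove Proposition 9. Take a positive $\kappa$-feasible sequence. Increase $u_{n-1},\dots,u_0$ in turn until each index $k$ has a tight constraint $(k,\pi(k))$. Then truncate so that $u_0$ is maximal. Put $w_k=u_k^{-2}$, so that $w_kh_k^2=z_k^2$.

**Two estimates.** We claim that
$$\sum_{i\le k<j}w_k\le Cw_iH(i,j)^2,\qquad\text{and}\qquad w_j\le9w_{j-1}\ \text{ if }h_j\le1.\tag{7}$$
For $i<k$, tightness gives $w_k\le w_iH(i,\pi(k))^2/H(k,\pi(k))^2$. This proves the second claim. It also gives $w_k\le w_iH(i,j)^2/(j-k)^2$ when $k<j\le\pi(k)$.

When $\pi(k)<j$, use instead $w_k\le\rho\kappa^{-2}\sum_{k<l\le j}z_l^2/(l-k)^2$. Summing over $k$, and using $\gamma^2\sum_{i<l\le j}z_l^2\le w_iH(i,j)^2$, proves the first claim.

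**The schedule.** Let $\rho'=1+\gamma^2/\kappa$, and let $B\ge9$ be a large integer. Stage $k$, for $0\le k<n$, consists of $B$ blocks of time $2/B$, followed by one block of time
$$\tau_k=\big(\rho'z_{k+1}^2/w_k+81/B^2\big)^{1/2}\le2.$$
These blocks all have weight $w_k$ and are separated by zero steps. Stages $k-1$ and $k$ are separated by the step $h_k$.

**Admissibility.** Consider a run of blocks that starts in stage $i$ and ends in stage $j$. If $j=i$, inequality (3) is immediate.

Suppose that $j>i$ and that the run completes stage $j$. Its time is at least $H(i,j+1)$, and
$$V\le\kappa^{-1}W(i,j+1)+\frac{85}B\sum_{k=i}^jw_k\le(\kappa+C/B)\,w_iH(i,j+1)^2.$$

Suppose instead that the run stops inside stage $j>i$, after time $d\le2$ in that stage. Compared with the run ending at stage $j-1$, the quantity $V$ gains $w_j(2d/B-h_j^2)$, which is at most $18dw_{j-1}/B$ by (7).

- If $j-1>i$, this only changes the constant $C$ above.
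- If $j-1=i$, the shorter run has time $\tau\ge9/B$, so $V\le w_i(\tau^2+2\tau d)$.

Hence (3) holds for large $B$.

**Conclusion.** Choose $\delta<1-\rho/\rho'$. Multiply all times by $\bar A/2$, which preserves (3), and realize each block by Lemma 5. This uses $O(n)$ steps.

Let $Q=\sum\lambda A^2s$, summed over all blocks, where $s$ is the expected squared gradient norm at the end of the block. Each term $\lambda\hat e$ is at most $\rho/\rho'$ times the preceding block's term in $Q$. Proposition 4 therefore gives
$$(1-\delta-\rho/\rho')\,Q\le w_0R^2.$$
The last block yields $\mathbb E\|f'(x_N)\|^2\le CR^2/(u_0z_n)^2$.

All weights are at least $w_0$, so $\mathbb E\|x_N-x_\star\|^2\le R^2+\sum_te_t\le CR^2$. Convexity and the Cauchy–Schwarz inequality give $F(x_N)\le CR^2/(u_0z_n)$. ∎

## Appendix D. From schedules to feasible sequences

Recall that the Moreau envelope of a convex function $\Psi$ is $1$-smooth, and that its gradient at $x$ is $g$ if and only if $g\in\partial\Psi(x-g)$. Inequalities between vectors are coordinatewise.

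### D.1 A planar component

**Lemma 13.** *For $\varepsilon\in(0,\frac1{10}]$, there is $C_\varepsilon\ge1$ with the following property. Let $\eta_1,\dots,\eta_m\ge0$ have sum $S$, let $h>0$, and let $D\ge(1+2\varepsilon)S+C_\varepsilon\sqrt{1+h}$. There are a convex, coordinatewise nondecreasing $\Psi\ge0$ on $\mathbb R^2$ and a point $P$ with $P_2<0$, such that $\Psi(0)=\Psi(P)=0$ and the following holds.*

*Run gradient descent on the envelope of $\Psi$ from $(D,0)$, with steps $\eta_1,\dots,\eta_m,1+h$.*

1. *At each query point $x$, with gradient $g$, we have $x\ge P$, $\ \|g\|\ge1-2\varepsilon$ and $0<g_1\le x_1$.*
2. *The final point is $P-h\bar g$, where $\bar g\ge0$, $\ \bar g_2\ge1-2\varepsilon$ and $h\bar g_1\le P_1$.*

*Proof.* Let $o=(\varepsilon,-\varepsilon)$, $\nu=\varepsilon/\sqrt{1+h}$, and
$$\mathcal K=\{g:\ \|g-o\|\le1,\ g_2\ge0,\ g_1\ge\nu g_2\}.$$
Its boundary arc runs from a point $g^\circ$ with $g^\circ_2=0$ to a point $\bar g$ with $\bar g_1=\nu\bar g_2$. Points of the arc have norm within $\sqrt2\varepsilon$ of $1$, and $\bar g_2\ge1-2\varepsilon$.

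Starting from $y_{m+1}=\bar g$, we construct $y_k=y_{k+1}+\eta_kg_k$ backwards, so that $g_k$ lies on the arc and is the projection of $y_k$ onto $\mathcal K$.

*First phase.* Suppose that $y_{k+1}-o=re$, with $r\ge1$ and $o+e$ on the arc. Put $Z=re+\eta_ko$. If $o+Z/\|Z\|$ is on the arc, take it as $g_k$. Then $y_k-o=(\|Z\|+\eta_k)Z/\|Z\|$ has the same form.

*Second phase.* Otherwise, take $g^\circ$ for this step and all earlier ones. Let $e^\circ=g^\circ-o$. For some $\eta'\in[0,\eta_k]$ and $r'\ge1-\eta'$, we have $re+\eta'o=r'e^\circ$. Thus
$$y_k-g^\circ=(r'+\eta_k-1)e^\circ+(\eta_k-\eta')o.$$
The normal cone at $g^\circ$ is generated by $e^\circ$ and $(0,-1)$, and it contains $o$ and $g^\circ$. So $g^\circ$ is the projection of $y_k$ and of all earlier points.

*Length of the first phase.* During this phase, the angle $\phi$ between $y-o$ and $o$ lies in $[45^\circ,141^\circ]$. Let $v$ be the length of the component of $y-o$ orthogonal to $o$. A backward step $\eta$ increases $\cot\phi$ by $\eta\|o\|/v$, and increases $v$ by an amount in $[\eta/2,\eta]$. Hence $\log v$ increases by at most $3/\varepsilon$ in total, and the steps of this phase sum to at most $2e^{3/\varepsilon}$.

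It follows that the second coordinate of $y_1$ is bounded in terms of $\varepsilon$ alone. Its first coordinate is at most $1+(1+2\varepsilon)S$. Set
$$P=(D,0)-y_1,\qquad\Psi(x)=\max_{g\in\mathcal K}\langle g,x-P\rangle.$$
For large $C_\varepsilon$, we have $P_1\ge\max(2,\,h\bar g_1,\,|P_2|/\nu)$. The last of these bounds gives $\Psi(0)=0$. The query points are $P+y_k$, and the other claims follow. ∎

### D.2 Proof of Proposition 10

Normalize $L=2$ and $R=1$. Fix a schedule and delete its zero steps. Choose $\varepsilon$ with $(1+2\varepsilon)/(1-2\varepsilon)\le\kappa$.

Put $h_k=(\eta_k-1)_+$ and $h_{N+1}=0$. Define
$$\ell_k=\lceil C_\varepsilon\sqrt{1+h_k}\rceil,\qquad\hat H(i,j)=\sum_{i<k\le j}\ell_k+\sum_{i<k<j}h_k.$$
Call $0$, and every $k$ with $h_k>0$, a *source*. At other indices, set $u_k=z_k=0$.

**Prices.** Going backwards through the sources, define
$$w_i=\max\Big\{\frac1{4\hat H(i,N+1)},\ \max_{\text{sources }j>i}\frac{W(i,j)}{\kappa^2\hat H(i,j)^2}\Big\},$$
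with $u_i=w_i^{-1/2}$ and, for $i\ge1$, $z_i=h_i/u_i$. Let $\pi(i)$ be a maximizing index, where $\pi(i)=N+1$ stands for the first term. With gaps $\ell_k$, the sequence $(u,z)$ is $\kappa$-feasible. We construct an instance whose error is at least $w_0$.

**The function.** Each source $i$ gets a component that is active during steps $i+1,\dots,\pi(i)$.

- If $\pi(i)\le N$, take $\Psi_i,P^i,\bar g^i$ from Lemma 13 for these steps, with $D_i=(1+2\varepsilon)\hat H(i,\pi(i))$.
- If $\pi(i)=N+1$, take $\Psi_i(a,b)=a_+$ and $D_i=2\hat H(i,N+1)$. Its gradient has norm $1$ until the end, and its final envelope value is at least $D_i/2$.

Define amplitudes $m_j=\|\Delta_j\|/D_j>0$ forwards in time, by $\Delta_0=(1)$ and
$$\Delta_j=\Big(\gamma\eta_j\sqrt{s_j},\ \big(m_ih_j\bar g^i_2\big)_{\pi(i)=j}\Big),\qquad s_j=\sum_{i<j\le\pi(i)}m_i^2\|g^{i,j}\|^2.$$
Here $g^{i,j}$ is the gradient of the planar component $i$ at step $j$.

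Each source $j$ owns two coordinates, $x[j]$ and $y[j]$. Its *input vector* is
$$\Big(x[j],\ \big(m_iP_2^i-y[i]\big)_{\pi(i)=j}\Big).$$
Let $a_j$ be the inner product of $\Delta_j/\|\Delta_j\|$ with this vector, after replacing $x[j]$ by $|x[j]|$. The function $m_j^2\Psi_j(a_j/m_j,\,y[j]/m_j)$ is convex. Let $f_j$ be its envelope, and let $f=\sum_jf_j$.

Each coordinate occurs in at most two terms, so $f$ is $2$-smooth. Also $f\ge0=f(0)$. Start from $x[0]=1$, with all other coordinates zero. At each source step $j$, the oracle adds $\pm\gamma\|f'\|$ in coordinate $x[j]$. At other steps it is exact.

**The trajectory.** The following statements hold by induction on time, for every choice of signs.

- Before step $j$, we have $a_j\le0$ and $y[j]=0$, so $f_j'=0$.
- Just after step $j$, the input vector of $j$ is $\Delta_j$, up to the sign of its first entry.
- While $j$ is active, its input vector stays on that ray, and $(a_j,y[j])/m_j$ follows the planar trajectory. The condition $g_1\le x_1$ ensures that the same sign remains valid at the proximal point.
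- After step $\pi(j)$, we have $0\le a_j\le m_jP_1^j$. Also $y[j]\le m_jP_2^j$, because the input vector of $\pi(j)$ stays on its own ray. Thus $f_j'=0$.

Components that are active together use disjoint coordinates, so $\|f'\|^2=s_j$ at step $j$.

Some component is active at every step. Its $a_j$ does not depend on the signs, decreases strictly, and never increases later. Hence the query point determines the step number, and the oracle has the form $G(x;\pm1)$.

**The error.** Let $E_j=\|\Delta_j\|^2$. By the definitions of $\Delta_j$ and $\pi$,
$$\sum_{j\ge1}w_jE_j\ \ge\ (1-2\varepsilon)^2\sum_{\pi(i)\le N}m_i^2\,W(i,\pi(i))\ \ge\ \sum_{\pi(i)\le N}w_iE_i.$$
Cancelling common terms gives
$$f(x_N)\ \ge\sum_{\pi(i)=N+1}\frac{E_i}{2D_i}\ =\sum_{\pi(i)=N+1}w_iE_i\ \ge\ w_0.$$

**Bounding the price.** Let $i$ be a source with minimal $w_i$, and let $n=\sum_{k>i}\ell_k$. Lemma 7 applies to the sequence starting at $i$. It shows that the $t$-th largest $h_k$ with $k>i$ is at most $C(n/t)^a$. Since $a<2$,
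$$n\le CN+C\sum_{k>i}\sqrt{h_k}\le CN+Cn^{a/2}N^{1-a/2},$$
so $n\le CN$. Since $a>1$, it follows that $\hat H(i,N+1)\le CN^a$. Therefore $w_0\ge w_i\ge cN^{-a}$.

For $\mathcal G_N$, replace the first term in the definition of $w_i$ by $1/(4\hat H(i,N+1)^2)$. Then use $\|f'(x_N)\|^2=\sum_{\pi(i)=N+1}E_i/D_i^2$. ∎

## Appendix E. Small noise

### E.1 Proof of Proposition 11

Allow real gap lengths, and write $w_i=u_i^{-2}$. Call a positive feasible sequence *balanced* if its constraint $(0,n)$ is tight and $w_iH(i,n)\ge w_0H(0,n)$ for all $i<n$.

Its time is $A=H(0,n)$, and its *loss* is $\zeta=\log(W(0,n)/z_n^2)$. Then $u_0z_n=Ae^{-\zeta/2}$. A single gap of any length gives a balanced sequence of loss $\log\rho\le\gamma^2$.

**Joining.** Take balanced sequences with parameters $(A,\zeta)$ and $(A',\zeta')$. Identify the end of the first with the start of the second, at an index $k$, and rescale them so that $h_k=h=\theta A'$. For $x\in(0,1)$ and a total time $T$, choose
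$$A=xT,\qquad\theta^2=\frac{x^2}{x^2+(1-x^2)e^\zeta},\qquad A'=\frac{1-x}{1+\theta}\,T.$$
Then $xe^{-\zeta/2}\le\theta\le x$. Since $W(0,n)/z_n^2=e^{\zeta'}(1-\theta^2+\theta^2e^\zeta)$, substitution shows that $(0,n)$ is tight. The new loss is
$$\zeta'-\log(1-x^2+x^2e^{-\zeta})\ \le\ \zeta'+\min\{x^2\zeta,\,-\log(1-x^2)\}.\tag{8}$$

Tightness can be written as $w_k(A'-h)=w_0(2A+h+A')$. For $i<k<j$, the constraint $(i,j)$ follows from
$$w_k\big(H(k,j)-h\big)\le w_i\big(2H(i,k)+h+H(k,j)\big).$$
This inequality is affine in $H(k,j)$. It holds at $0$, and it holds at $A'$ because $w_i\ge w_0$ and $w_iH(i,k)\ge w_0A$. These two facts and $w_kA'\ge w_0T$ also show that the joined sequence is balanced.

**Ramps.** Fix $x_0\le\frac14$ and a total time $T$. When the remaining time is $\tau T$, make a join with $x=x_0\tau$, using a left piece of loss at most $b$, and continue inside the right piece. Stop when $x_0\tau^2T<1$, and finish with a single gap, of length less than $\sqrt{T/x_0}$.

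Each join reduces $\tau$ by at least $(1+\frac12e^{-b/2})x_0\tau^2$. For $q\in(\frac12,1)$, comparison with $\int_0^1\tau^{2q-2}d\tau$ gives
$$\sum x^2\le x_0,\qquad\sum_{\text{left pieces}}A^q\le\frac{x_0^{q-1}\,T^q}{(2q-1)(1+\frac12e^{-b/2})}.\tag{9}$$

**Arbitrary $\rho$.** Use ramps recursively with $x_0=\frac14$ and $b=1+\log\rho$. By (8) and (9), the loss stays below $b$. For $q<1$ close to $1$, the coefficient of $T^q$ in (9) is less than $1$. By induction, time $T\ge1$ costs $O(T^q)$, which proves the first claim.

**Small $\gamma$.** Let $B$ be a large absolute constant, and let $q=p+C\gamma$. We claim that for $T\ge\frac13$ and $b\in[\sqrt2\gamma^2,\gamma]$, there is a balanced sequence of time $T$, loss at most $b$, and cost at most
$$3T^q(1+B\gamma^2/b).$$
For $T\le1$, use a single gap. For larger $T$, argue by induction.

If $b<2\gamma^2$, use a ramp with $x_0=0.4/B$ and left pieces of loss at most $B\gamma^2$. Its loss is at most $1.4\gamma^2$. Its cost is $O(\sqrt B)\,T^q$, which suffices for large $B$.

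If $b\ge2\gamma^2$, make one join with $x=\omega$. Give the right piece the budget $b/\sqrt2$, and the left piece the budget $\min\{\gamma,\,b/(\sqrt2\omega)\}$. Since $1+\omega=\sqrt2$, the loss is at most $b$ by (8).

Both pieces have time between $\omega T$ and $\omega e^{\gamma/2}T$. Their total cost is therefore at most
$$3T^q\cdot\tfrac12\,\omega^{q-p}e^{\gamma/2}\big(2+2B\gamma^2/b+B\gamma\big).$$
This is within the claimed bound when $C$ is large enough. ∎

### E.2 Proof of Proposition 12

Since $M_n$ is nonincreasing in $\gamma$, we may assume that $\gamma$ is small. All constants below are absolute. Take a positive feasible sequence with $u_0$ and $z_n$ maximal, and put $\lambda=(2-\sqrt2)p$.

**The tree.** Starting from $(0,n)$, split each interval $(i,j)$ at an interior index $k$ that maximizes $h_k$. Attach to the interval the quantities
$$A=H(i,j),\qquad h=h_k,\qquad\sigma=\log\frac A{u_iz_j},\qquad\xi=\frac{z_j^2}{\sum_{i<l\le j}z_l^2},\qquad\Phi=A^q-\lambda h^q\sigma,$$
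with $h=0$ for leaves. Subscripts $1$ and $2$ denote the left and right children.

Feasibility gives $2\sigma\ge\log(1+\gamma^2/\xi)$. Moreover,
$$\sigma_1+\sigma_2-\sigma=\log\frac{A_1A_2}{Ah},\qquad\frac1\xi=\frac1{\xi_2}+\frac{(A_1/A)^2e^{2\sigma-2\sigma_1}}{\xi_1}.\tag{10}$$

**A two-variable inequality.** For $x+y=1$,
$$x^q+y^q-1=(xy)^q\big[1-(x^{-q}-1)(y^{-q}-1)\big]\ge(2^{1-q}-1)(4xy)^q.$$
Indeed, $v\mapsto\log((1+e^v)^q-1)$ is concave, so the product in brackets is largest at $x=y$.

Put $r=(A_1+A_2)/h$ and $t=4A_1A_2/(h(A_1+A_2))$, so that $t\le r$. Using (10),
$$\Phi_1+\Phi_2-\Phi\ \ge\ h^q\big(U_q(r)+V_q(t)\big)+\lambda(h^q-h_1^q)\,\sigma_1,\tag{11}$$
where
$$U_q(r)=r^q-(1+r)^q+\lambda\log(1+1/r),\qquad V_q(t)=(2^{1-q}-1)t^q-\lambda\log(t/4).$$

First take $q=p$. The function $V_p$ decreases up to a point $t_0$, with $t_0^p=3.67\ldots$, and then increases. Let $r_*=2/\omega$. Then $r_*^p=2^{p+1}=3.44\ldots$, so $r_*<t_0$. Both $U_p+V_p$ and its derivative vanish at $r_*$.

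We have
$$rU_p'(r)=\frac{p\,\vartheta(r)(1+r)^p-\lambda}{1+r},\qquad\vartheta(r)=r\big((1+1/r)^{1-p}-1\big),$$
and $\vartheta$ is increasing with values in $(0,1-p)$.

For $r\le t_0$, we have $p(1-p)^2(1+r)^p<5p(1-p)^2<\lambda$. Hence $r(U_p'+V_p')$ has positive derivative there, and $r_*$ is the unique, nondegenerate minimum of $U_p+V_p$ on $(0,t_0]$. It also follows that $U_p'(t_0)>0$. The formula above then shows that $U_p$ increases on $[t_0,\infty)$.

Consequently, on $0<t\le r\le\infty$, the function $U_p(r)+V_p(t)$ is positive except at $r=t=r_*$. Near that point it is at least $c((r-r_*)^2+r-t)$.

Let $\Delta=|A_1/A-\omega|+|A_2/A-\omega|$. Call a non-leaf interval *regular* if $\Delta\le\frac1{100}$, and *irregular* otherwise. By compactness and the growth of $V_q$ at $0$ and $\infty$, the following bounds hold uniformly for $q\ge p$ close to $p$:
$$h^q\big(U_q(r)+V_q(t)\big)\ge\begin{cases}A^q\big(c\Delta^2-C(q-p)\big)&\text{(regular)},\\ c_0h^q(1+t^q)\ge c_0\big(A-\max(A_1,A_2)\big)^q&\text{(irregular)}.\end{cases}\tag{12}$$

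**The effect of noise.** Let $\chi(s)=s^2/2+s-\gamma\log(1+s/\gamma)$. On $[0,1]$, we have $\chi(0)=0$, $\ 0\le\chi'\le2$ and $\chi''(s)=1+\gamma/(\gamma+s)^2$. We claim that every regular interval satisfies
$$(A_1/A)^q\chi(\xi_1)+(A_2/A)^q\chi(\xi_2)-\chi(\xi)\ \ge\ c\gamma-C(\Delta^2+\sigma_1+q-p).\tag{13}$$

Since $\chi$ is bounded, we may assume $\sigma_1\le1$. Put $m=(\xi_1+\xi_2)/2$ and $\xi^\circ=(1/\xi_2+\omega^2/\xi_1)^{-1}$. The Cauchy–Schwarz inequality and $(1+\omega)^2=2$ give $\xi^\circ\le m$.

The three numbers $\xi_1,\xi_2,\xi^\circ$ cannot coincide. By homogeneity and compactness, $(\xi_1-\xi^\circ)^2+(\xi_2-\xi^\circ)^2\ge cm^2$. Taylor's formula at $\xi^\circ$ yields
$$\tfrac12\chi(\xi_1)+\tfrac12\chi(\xi_2)-\chi(\xi^\circ)\ge cm^2+\frac{c\gamma m^2}{(\gamma+2m)^2}.$$

By (10), $\xi\le\xi^\circ(1+C(\Delta+\sigma_1))$. Passing to the left side of (13) therefore loses at most $Cm(\Delta+\sigma_1+q-p)$. By Young's inequality, the term $cm^2$ absorbs this loss, up to the error allowed in (13).

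If $m\ge\gamma$, the remaining term is at least $c\gamma$. If $m<\gamma$, then $2\sigma_1\ge\log(1+\gamma/2)$, so $c\gamma$ is absorbed by $C\sigma_1$. This proves (13).

**Induction.** Let $c_1=\min(1,c_0/20)$. Choose $c_2$ small, and then $q=p+c_3\gamma$ with $c_3$ smaller still. We show that
$$2(j-i)\ \ge\ \Phi+A^q\cdot\begin{cases}c_2\chi(\xi)&\text{if }(i,j)\text{ is reg&nbsp;ular},\\ c_1&\text{otherwise}.\end{cases}$$
Leaves have $\Phi=1$, so the claim holds for them. There are four other cases.

- *Irregular, with $h\ge A/20$.* Use (11) and (12).
- *Irregular, with $h<A/20$.* Repeatedly pass to the larger child, until its time is at most $A/2$. Every interval split on the way has a step below one tenth of its time, so it is irregular. The gains in (12) sum to at least $c_0(A/2)^q$. Apply the induction hypothesis to the resulting pieces.
- *Regular, with a child that is not regular.* That child's bonus is at least $c_1(0.4A)^q$. This covers both $c_2\chi(\xi)A^q$ and the error in (12).
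- *Regular, with two regular children.* Then $h>0.16A$ and $h_1<0.09A$. So (11) gains at least $A^q(c\Delta^2+c\sigma_1-C(q-p))$. Add $c_2A^q$ times (13).

At the root, $h\le u_0z_n\le A$. Since $\lambda\le q$,
$$2n\ \ge\ A^q-\lambda(u_0z_n)^q\log\frac A{u_0z_n}\ \ge\ (u_0z_n)^q.\qquad∎$$
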